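# Games between opposite judgments: testable implications of backward induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selves of a decision maker play a fixed game of perfect information. Her pick from a menu is the backward-induction outcome once the unavailable options are deleted. With unrestricted players this model explains every choice. I study what it explains when the game is unobserved and the selves are given, or are only two. If the picks are Pareto efficient for two of the given selves, a dataset is rationalizable if and only if each violation of WARP passes an explicit test. Efficiency is automatic when two selves have opposite preferences. If these are the only selves and all menus are observed, the test becomes a betweenness axiom. Without efficiency, deciding whether a list of observations is rationalizable by two selves is PSPACE-hard, whether or not their preferences are known. Finally, two selves explain all but a share $O(\log m/m)$ of any dataset whose menus have at least $m$ options, while two opposite selves explain a vanishing share of almost every complete choice.

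## Introduction

Petralia (2026) explains violations of rationality by a tension between the preference of a decision maker (DM) and its opposite. In each menu the DM maximizes some compromise between the two rankings. As he points out, the model cannot be rejected unless the extent of the compromise is restricted, and it does not say which compromise goes with which menu.

A natural way to supply the missing mechanism is to let the conflicting judgments play a game. The rules of the game stay fixed, and the menu only determines which outcomes are feasible.

**Example 1 (Diet and appetite).** The diet ranks yogurt $y$ above sorbet $s$, and sorbet above ice cream $g$. Appetite has the opposite ranking. The dieting self opens one of two shelves, meant for $\{y,g\}$ and $\{y,s\}$, and the hungry self takes its favorite available item from that shelf. Every binary menu yields the healthier snack, but the full menu yields $s$. This is the choice in Example 1 of Petralia (2026).

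**Example 2 (Precommitment).** A planner prefers a salad at a restaurant, $e$, to dinner at home, $y$, and ranks the restaurant's cake $z$ last. An impulsive self ranks $z$ above $e$ above $y$. The planner decides whether to go out, and the impulsive self orders. The pick from $\{e,y\}$ is $e$. The pick from $\{e,y,z\}$ is $y$, although both selves prefer $e$.

Bossert and Sprumont (2013) prove that every choice function arises from some game of this kind. Their theorem puts no restriction on the players. I ask what can be tested once the players are restricted. The answer turns on the feature that separates the two examples, namely whether the picks are efficient.

1. Suppose the selves are given, and the picks are Pareto efficient for two of them. Then an arbitrary dataset is rationalizable if and only if each violation of WARP is *resolvable*, an explicit condition on the two menus involved (Theorem 1). This covers every set of selves containing a preference and its opposite.

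2. A complete choice is generated by a preference and its opposite if and only if adding an option always leaves the pick between the old pick and the new option. This identifies all admissible preferences (Theorem 2).

3. If inefficient picks are allowed, rationalizability of a list of observations by two selves is PSPACE-hard, with known or unknown preferences (Theorem 3). Unless NP = PSPACE, neither consistency nor inconsistency with the model always has a short, efficiently checkable proof.

4. On large menus, two selves explain nearly all of any dataset. Two exactly opposite selves explain almost none of a typical complete choice (Theorems 4 and 5).

These results contribute to two strands of the literature. For the revealed preference theory of games, they give exact restrictions that hold however large the unobserved tree is. For multi-self models, they provide a testable account of choice under opposite judgments.

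Section 1 collects preliminaries, and Section 2 presents the model. Section 3 derives its testable implications, and Section 4 studies the associated measures of irrationality. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 1. Preliminaries

The ground set $X$ has $n$ alternatives, and a *menu* is a nonempty subset of $X$. A *dataset* is a map $c$ on a family of menus such that $c(A)\in A$. Each pair $(A,c(A))$ is an *observation*. A dataset defined on all menus is a *complete choice*.

A *reversal* is a pair of observed menus $(A,B)$ such that $c(A)\ne c(B)$ and $c(A),c(B)\in A\cap B$. The Weak Axiom of Revealed Preference (WARP) says that there are no reversals.

For a strict linear order $\rhd$, I write $\unrhd$ for its reflexive closure and $-\rhd$ for its opposite. An alternative $y$ is *between* $x$ and $z$ if $x\unrhd y\unrhd z$ or $z\unrhd y\unrhd x$. An *upper set* of $\rhd$ consists of its $j$ best alternatives, for some $j$.

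## 2. Games between selves

A *panel* $\Pi=\{\rhd_1,\dots,\rhd_k\}$ is a nonempty set of linear orders on $X$, called *selves*.

**Definition 1.** A *$\Pi$-game* $G$ is a finite rooted tree whose nonterminal nodes are assigned to selves and whose leaves are labeled by alternatives. Selves and alternatives may appear many times. Given a menu $A$, delete every node from which no leaf with label in $A$ can be reached. The *outcome* $G(A)$ is the backward-induction outcome of what remains, or $\bot$ if nothing remains.

Write $x$ for the game consisting of one leaf labeled $x$. Write $G\vee_i H$ for the *join* in which self $i$ chooses between playing $G$ and playing $H$. If every self is taken to rank $\bot$ last, then

$$(G\vee_i H)(A)=\text{the }\rhd_i\text{-better of }G(A)\text{ and }H(A).$$

Every game has the same outcomes as one built from leaves by binary joins, so I consider only these. Unbracketed joins are read from left to right.

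**Definition 2.** A game *fits* an observation if $G(A)=c(A)$. A dataset is *$\Pi$-rationalizable* if all its observations are fitted by one $\Pi$-game in which every alternative labels a leaf.

The last requirement ensures that the explanation extends to unobserved menus, as advocated by de Clippel and Rozen (2021).

## 3. Testable implications

### 3.1 Characterization

**Definition 3.** Fix a panel and menus $A,B$, and consider pairs $(x,y)\in A\times B$ with $x\neq y$. A *concession* by self $i$ is a step of one of two kinds:

- $(x,y)\to(x,y')$, where $y'\in B$ and $x\rhd_i y\rhd_i y'$;
- $(x,y)\to(x',y)$, where $x'\in A$ and $y\rhd_i x\rhd_i x'$.

The pair $(x,y)$ is an *exit* if $x\notin B$ and some self prefers $x$ to $y$, or if $y\notin A$ and some self prefers $y$ to $x$. A pair is *resolvable* if a possibly empty sequence of concessions leads from it to an exit. A reversal $(A,B)$ is resolvable if $(c(A),c(B))$ is.

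In a concession, a self replaces the item it likes less with one it likes even less. A reversal is resolvable if such steps trace it back to an option that distinguishes the two menus.

**Lemma 1.** *For any panel $\Pi$ and distinct $x\in A$, $y\in B$, some $\Pi$-game has $G(A)=x$ and $G(B)=y$ if and only if $(x,y)$ is resolvable.*

Thus resolvability of all reversals is always necessary for rationalizability. Sufficiency requires an assumption.

**Definition 4.** A dataset is *efficient* for a set of selves if, for each observed $A$ and each $y\in A\setminus\{c(A)\}$, one of these selves prefers $c(A)$ to $y$.

**Theorem 1.** *Let $h\ge2$, and let the dataset $c$ be efficient for some set of at most $h$ selves of $\Pi$.*

*(i) The dataset is $\Pi$-rationalizable if and only if every set of at most $h$ observations is fitted by some $\Pi$-game.*

*(ii) If $h=2$, it is $\Pi$-rationalizable if and only if every reversal is resolvable.*

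Part (ii) is a path search among at most $n^2$ pairs for each reversal. Part (i) also gives a polynomial-time test for fixed $h$. Indeed, there are at most $(n+1)^h$ vectors of outcomes on $h$ menus, and the attainable ones are found by closing the vectors of the leaves under joins.

Every dataset is efficient for $\{\rhd,-\rhd\}$, which gives the following.

**Corollary 1.** *If $\Pi$ contains two opposite selves, a dataset is $\Pi$-rationalizable if and only if every reversal is resolvable.*

### 3.2 Opposite selves

When the two opposite judgments are the only selves, the preference need not be known in advance.

**Definition 5.** Given a complete choice $c$, a set $U\subseteq X$ is a *cut* if, for every menu $A$ and $z\notin A$, whenever $c(A)$ and $z$ lie on the same side of $U$, so does $c(A\cup\{z\})$.

**Theorem 2.** *A dataset is $\{\rhd,-\rhd\}$-rationalizable if and only if, for every reversal $(A,B)$ with $c(A)\rhd c(B)$,*

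$$z\rhd c(A)\text{ for some }z\in A\setminus B,\quad\text{or}\quad c(B)\rhd z\text{ for some }z\in B\setminus A. \tag{1}$$

*For a complete choice, this is equivalent to each of the following.*

*(a) Betweenness: for all menus $A$ and $z\notin A$, $c(A\cup\{z\})$ is between $c(A)$ and $z$.*

*(b) Every upper set of $\rhd$ is a cut.*

Cuts are defined from the data alone. Hence a complete choice is explained by opposite selves exactly when one can pass from $\varnothing$ to $X$ through cuts, adding one alternative at a time. These chains correspond one to one to the admissible preferences. Their existence can be checked in time polynomial in the number of menus.

In Example 1, adding ice cream to $\{y,s\}$ reveals that $s$ lies between $y$ and $g$. The diet is therefore identified up to reversal.

### 3.3 Two arbitrary selves

Call two selves *partially opposed* if $X$ splits into groups $P$ and $Q$ such that the selves agree within each group, self 1 ranks $P$ above $Q$, and self 2 ranks $Q$ above $P$. The selves of Example 2 are of this kind.

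**Theorem 3.** *The following problems are PSPACE-hard, where a dataset is given as a list of observations and need not be complete.*

*(i) Given a dataset and a panel $\Pi$ of two partially opposed selves, decide whether the dataset is $\Pi$-rationalizable.*

*(ii) Given only a dataset, decide whether it is rationalizable by some panel of at most two selves.*

Revealed preference tests usually come with short certificates: a cycle refutes a model, or a list of rankings confirms it. If either problem in Theorem 3 had polynomial-size, efficiently checkable certificates for all its positive instances, or for all its negative ones, then NP would equal PSPACE. By contrast, problem (i) is solvable in polynomial time on efficient datasets, by Theorem 1.

The source of the difficulty appears in Example 2. A dominated pick survives only if the better option is hidden behind a threat. In other menus that threat may itself be a better option that must be hidden. The proof uses these nested requirements to encode quantified Boolean formulas.

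## 4. Game-based degrees of irrationality

Following Houtman and Maks (1985), I measure the failure of a model by the observations it must discard.

**Definition 6.** Let $irr_k(c)$ be the least share of observations whose removal makes $c$ rationalizable by some panel of at most $k$ selves. Define $irr_{\rm opp}(c)$ in the same way for panels of the form $\{\rhd,-\rhd\}$.

**Theorem 4.** *If every observed menu has at least $m$ alternatives, then*

$$irr_2(c)\le \frac{5(1+\ln m)}{m},\qquad irr_3(c)\le 4\left(\frac34\right)^m .$$

*If $c$ is a complete choice, then $irr_2(c)\le 5(\lceil\log_2 n\rceil+1)/n$. This last bound is met by two selves that are opposite outside a set of at most $5\lceil\log_2 n\rceil$ alternatives.*

So an approximate form of the theorem of Bossert and Sprumont holds with only two players. The next result shows that the rate for complete choices is optimal up to a logarithmic factor, and that the conclusion fails under exact opposition.

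**Theorem 5.** *For every $\varepsilon>0$, the fraction of complete choices on $X$ satisfying*

$$irr_{\rm opp}(c)\ge 1-\varepsilon\qquad\text{and}\qquad irr_2(c)\ge 1/n$$

*tends to one as $n\to\infty$.*

For a typical choice, then, relaxing opposition on $O(\log n)$ alternatives raises the explained share of menus from almost zero to almost one.

## 5. Relation with the literature

### 5.1 Rationalization by games

Ray and Zhou (2001) study backward induction when the tree is observed. Xu and Zhou (2007) leave the tree unobserved, but require each alternative to label exactly one leaf. Bossert and Sprumont (2013), whose framework I use, allow repetitions and show that all restrictions disappear. Rehbeck (2014) and Li and Tang (2017) extend their conclusion to correspondences and to random choice. I leave the tree free and restrict the players. Lee (2012) finds testable implications of opposite interests in a different setting, that of simultaneous moves with observed action sets.

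The interpolation argument in Theorem 1(i) follows the pattern of Baker and Pixley (1975). Deciding whether a vector can be generated by given operations is EXPTIME-complete for some finite algebras (Kozik, 2008). That result does not imply Theorem 3, where the operations are just two maxima and the generators are dictated by the menus. The accumulation of literals in my reduction resembles Statman's (1979) encoding of quantified formulas in intuitionistic logic.

### 5.2 Multi-self models

In Kalai, Rubinstein and Spiegler (2002), each pick is best for some self. Testing that model on general datasets is NP-complete (Apesteguia and Ballester, 2010; Demuynck, 2011). Bhardwaj and LiCalzi (2026) characterize particular rules assigning each menu to one of two selves, and de Clippel and Eliaz (2012) characterize a particular bargaining solution. Here the protocol is arbitrary, and the pick need not be best for anyone.

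Games between opposite selves cut across the classification of Petralia (2026). His menu-invariant compromises pick the $(j+1)$-th best option, or the worst one if the menu is too small. They satisfy betweenness, so opposite selves explain all of them. On the other hand, let $n\geq4$. Suppose that $y$ is picked from every triple containing it, and that in all other nonsingleton menus the DM picks the best option different from $y$ under a fixed order. Every reversal involves $y$, so the compromise-based degree of irrationality is one. Yet betweenness would place $y$ between every two other alternatives, which is impossible.

## 6. Concluding remarks

Opposite judgments make every pick efficient, and efficiency for two selves reduces the testable content of backward induction to a condition on reversals. Once the two selves can agree that an observed pick was inferior, testing becomes PSPACE-hard.

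Three questions remain open. The proof of Theorem 3 uses incomplete datasets, so complete choices with inefficient picks might have a simpler characterization. The two problems in that theorem are solvable in exponential time, by listing all attainable vectors of outcomes, but I do not know whether they belong to PSPACE. Finally, a logarithmic gap separates the bounds on $irr_2$ in Theorems 4 and 5.

## Appendix: Proofs

### Proof of Lemma 1

(*If part*). Suppose $x\notin B$ and $x\rhd_i y$. Then $x\vee_i y$ has outcomes $(x,y)$ on $(A,B)$. Next, if $G$ has outcomes $(x,y')$ and $x\rhd_i y\rhd_i y'$, then $G\vee_i y$ has outcomes $(x,y)$. The other kinds of exit and concession are symmetric. Work backward along the sequence of concessions.

(*Only if part*). Use induction on the size of $G$. A leaf cannot yield two distinct alternatives, so $G=G_1\vee_iG_2$. By symmetry, assume $x\rhd_i y$ and $G_1(A)=x$. Put $y'=G_1(B)$, so that $y\unrhd_i y'$.

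If $y'=y$, apply the induction hypothesis to $G_1$. If $y'\in B\setminus\{y\}$, then $(x,y)\to(x,y')$ is a concession, and $(x,y')$ is resolvable by induction. If $y'=\bot$, then $x\notin B$, because $x$ labels a leaf of $G_1$. In that case $(x,y)$ is an exit. ∎

### Proof of Theorem 1

Necessity is immediate in (i), and follows from Lemma 1 in (ii). Let $\Sigma\subseteq\Pi$ be a set of at most $h$ selves for which $c$ is efficient.

(i) I show by induction on its size that every set $E$ of observations is fitted by a game. Let $|E|>h$, and take distinct menus $A_0,\dots,A_h$ observed in $E$. For each $j$, some game $G_j$ fits all of $E$ except possibly $A_j$. By efficiency, some self $i(j)\in\Sigma$ has $c(A_j)\unrhd_{i(j)}G_j(A_j)$. There are $j\ne l$ with $i(j)=i(l)=i$. Then $G_j\vee_iG_l$ fits all of $E$.

Now let $G$ fit the whole dataset. Start from any game containing every alternative, and join it with $G$ once for each self in $\Sigma$. At an observed menu $A$, the outcome keeps its initial value until it becomes $c(A)$, and it then stays there. Efficiency guarantees that it does become $c(A)$. The resulting game rationalizes $c$.

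(ii) A single observation, or two with the same pick, is fitted by a leaf. By (i) and Lemma 1, it remains to fit two observations with distinct picks $x=c(A)$ and $y=c(B)$ that do not form a reversal. Say $x\notin B$. If $y\notin A$, any join of $x$ and $y$ works. Otherwise efficiency gives a self with $x\rhd_i y$, and $x\vee_i y$ works. ∎

### Proof of Theorem 2

Let $x\rhd y$. The concessions from $(x,y)$ are exactly the steps that lower $y$ within $B$ or raise $x$ within $A$, and they preserve $x\rhd y$. A pair is an exit exactly when one of its entries lies outside $A\cap B$. Thus (1) is resolvability, and the first claim follows from Corollary 1. From now on, $c$ is complete.

Assume (1), and let $B=A\cup\{z\}$ with $c(B)\notin\{c(A),z\}$. Then $(A,B)$ is a reversal. If $c(A)\rhd c(B)$, condition (1) gives $c(B)\rhd z$. If $c(B)\rhd c(A)$, condition (1) for $(B,A)$ gives $z\rhd c(B)$. Hence (a) holds.

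Assume (a), and suppose that (1) fails for a reversal with $x=c(A)\rhd y=c(B)$. By betweenness, removing an option worse than the current pick cannot lower the pick. All elements of $A\setminus B$ are worse than $x$, so removing them one at a time gives $c(A\cap B)\unrhd x$. Symmetrically, $y\unrhd c(A\cap B)$. This contradicts $x\rhd y$.

Finally, an alternative fails to be between two others exactly when some upper set separates it from both. Hence (a) and (b) are equivalent. ∎

### Proof of Theorem 3

It is PSPACE-complete to decide the truth of a closed Boolean formula in which variables $u_1,\dots,u_d$ are quantified in this order, in front of a conjunction of nonempty clauses (Stockmeyer and Meyer, 1973). I reduce this problem to (i), and then to (ii).

**Step 1: goals and rules.** Create *goals* $v$, each with a level $\ell(v)$:

- a root $o$ at level $0$;
- goals $[u_j]$ and $[\neg u_j]$ at level $j$, for $1\le j\le d$;
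- one goal for each clause, at level $d+1$;
- a *final* goal $\langle L\rangle$ for each literal $L$, at level $d+2$.

A *rule* has a *head*, which is a goal, and a *body*, which is a set of goals of the next level. The rules are these.

- A goal of level $j-1$, with $1\le j\le d$, heads two rules with bodies $\{[u_j]\}$ and $\{[\neg u_j]\}$ if $u_j$ is existential. It heads one rule with body $\{[u_j],[\neg u_j]\}$ if $u_j$ is universal.
- A goal of level $d$ heads one rule, whose body is the set of all clauses.
- A clause heads one rule with body $\{\langle L\rangle\}$ for each of its literals $L$.
- The goal $\langle L\rangle$ heads one rule $r_L$, with empty body.

A rule has the level of its head. The *key* of $r_L$ is $[L]$, and the key of any other rule is its head.

For a set $S$ of literals, put $S^v=S\cup\{L\}$ if $v=[L]$, and $S^v=S$ otherwise. A final goal $\langle L\rangle$ is *true under $S$* if $L\in S$. Any other goal $v$ is true under $S$ if it heads a rule whose body consists of goals true under $S^v$. Truth is preserved when $S$ grows, and the formula is true exactly when $o$ is true under $\varnothing$.

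**Step 2: the dataset.** For each goal $v$ create alternatives $a_v,b_v,q_v$ of level $\ell(v)$. The group $P$ consists of the rules and the $a_v$. The group $Q$ consists of the $q_v$ and the $b_v$.

Within $P$, lower levels are better, and within a level the $a_v$ are above the rules. Within $Q$, higher levels are better, and within a level the $q_v$ are above the $b_v$. Break the remaining ties in the same way for both selves. Self 1 puts $P$ first, and self 2 puts $Q$ first.

The observed menus are

$$A_v=\{a_v,q_v\}\cup\{r: v\in\operatorname{body}(r)\}\cup\{r:\ell(r)\ge\ell(v),\ \operatorname{key}(r)\ne v\},$$

$$B_v=\{b_v,q_v\}\cup\{q_w:\ell(w)<\ell(v)\}\cup\{r:\operatorname{head}(r)=v\},$$

where $r$ ranges over rules. The picks are

$$c(A_o)=q_o,\qquad c(A_v)=a_v\ \ (v\ne o),\qquad c(B_v)=b_v .$$

This construction takes polynomial time.

Say that a game $G$ *spoils* $A_v$ if $G(A_v)\rhd_1a_v$, and spoils $B_v$ if $G(B_v)\rhd_2b_v$. Among leaves, $q_v$ spoils only $B_v$, a rule spoils exactly the menus $A_w$ with $w$ in its body, and $a_v,b_v$ spoil nothing. A join can spoil a menu only if one of its two parts does.

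**Step 3: a true formula gives a rationalization.** I claim that if $v$ is true under $S$, there is a game $G_v$ such that:

- all its leaves have level at least $\ell(v)$;
- $G_v(A_v)=q_v$;
- it spoils no menu other than the $B_{\langle L\rangle}$ with $L\in S$.

Use downward induction on the level. For a final goal take the leaf $q_v$. Otherwise, choose a rule $r$ with head $v$ whose body $\{w_1,\dots,w_s\}$ is true under $S^v$. Take the corresponding games $G_{w_j}$, and form

$$G=(q_v\vee_1 r)\vee_2G_{w_1}\vee_2\cdots\vee_2G_{w_s}.$$

Since $r\notin A_v$, and $q_v$ is self 2's favorite in $A_v$, we have $G(A_v)=q_v$. Likewise $G(A_{w_j})=q_{w_j}$. No leaf of any $G_{w_j}$ belongs to $B_v$, so $G(B_v)=r$. Hence $G$ can spoil only menus $B_{\langle L\rangle}$ with $L\in S^v$.

If $v=[L]$, take $G_v=G\vee_1r_L$. This leaves the outcome at $A_v$ unchanged, because $r_L\notin A_v$. It yields $r_L$ at $B_{\langle L\rangle}$, and it spoils nothing new. For any other $v$, take $G_v=G$. The claim follows.

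Next I build a game $H$ that contains every alternative and spoils nothing. Start from any game containing every alternative. For each level in increasing order, first join all the $q_v$ of that level using $\vee_2$, and then all the rules of that level using $\vee_1$. The first operation leaves the menus $A_v$ of that level unspoiled. The second does the same for the $B_v$, since each goal heads a rule. No leaf added later can spoil these menus.

If the formula is true, take $G_o$ for $S=\varnothing$. Then $G_o\vee_2H$ spoils nothing and yields $q_o$ at $A_o$. Join each $a_v$, $v\ne o$, using $\vee_1$, and each $b_v$ using $\vee_2$. Each of these alternatives belongs to exactly one observed menu, and becomes its outcome. The resulting game rationalizes $c$.

**Step 4: a false formula admits no rationalization.** Let $v$ be false under $S$. Call a goal $w$ *pending* for $(v,S)$ if $\ell(w)>\ell(v)$ and $w$ is false under $S^v$.

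*Claim A. If $w$ is pending and $G(A_v)\in\{q_v,\bot\}$, then $G(B_w)\notin P$.*

We have $q_v\in B_w$. Moreover, every rule with head $w$ belongs to $A_v$. Indeed, its key could be $v$ only if $w=\langle L\rangle$ and $v=[L]$, and then $w$ would be true under $S^v$.

Suppose the claim fails. Take a smallest game such that

$$G(A_v)\in\{q_v,\bot\},\qquad G(B_w)\in P\cup\{\bot\},$$

and these outcomes are not both $\bot$. If $G$ is a leaf, it is $q_v$ or a rule with head $w$, and both are excluded by the preceding paragraph.

If $G$ is a $\vee_1$-join, both parts satisfy the condition at $A_v$. If $G(B_w)\in P$, take a part with that outcome. Otherwise both parts have outcome $\bot$ at $B_w$, and we take one with outcome $q_v$ at $A_v$. Either way we obtain a smaller such game. A $\vee_2$-join is treated symmetrically, with the two menus exchanged. This proves Claim A.

*Claim B. If $v$ is false under $S$, no game $G$ satisfies all of the following:*

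1. $G(A_v)\in\{q_v,\bot\}$;
2. $G(A_v)=q_v$ or $G(B_v)\in P$;
3. $G$ does not spoil $B_v$;
4. for every pending $w$, $G$ spoils neither $A_w$ nor $B_w$.

Take a smallest counterexample over all pairs $(v,S)$.

Suppose $G$ is a leaf. By conditions 2 and 3, it is a rule with head $v$. If $v$ is final, that rule belongs to $A_v$, contrary to condition 1. Otherwise its body contains a pending goal $w$, because $v$ is false. Then $G$ spoils $A_w$, contrary to condition 4.

Suppose $G$ is a $\vee_1$-join. Both parts satisfy condition 1, and neither spoils $A_w$ for pending $w$. By Claim A, $G(B_w)$ is $\bot$ or an element of $Q$ no better than $b_w$. The same then holds in both parts, so both satisfy condition 4. If $G(B_v)\in P$, take a part with that outcome. Otherwise $G(B_v)$ is $\bot$ or an element of $Q$ no better than $b_v$, so both parts satisfy condition 3, and we take one with outcome $q_v$ at $A_v$. In either case we have a smaller counterexample.

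Suppose $G$ is a $\vee_2$-join. Neither part spoils $B_v$, or $B_w$ for pending $w$. Let $W$ be the set of pending goals $w$ with $G(A_w)=q_w$. For pending $w\notin W$, the outcome $G(A_w)$ is $\bot$ or an element of $P$ no better than $a_w$. The same holds in both parts, so neither spoils $A_w$. There are two cases.

- If $W=\varnothing$, take a part with outcome $q_v$ at $A_v$ if there is one. If there is none, both parts have outcome $\bot$ there, and we take one with outcome in $P$ at $B_v$. This is a smaller counterexample for $(v,S)$.
- If $W\ne\varnothing$, choose $w\in W$ of highest level, and a part with outcome $q_w$ at $A_w$. The goal $w$ is false under $S^v$. By monotonicity of truth, every goal pending for $(w,S^v)$ is pending for $(v,S)$, and by the choice of $w$ it lies outside $W$. So this part is a smaller counterexample, for $(w,S^v)$.

This proves Claim B. A game fitting $c$ satisfies conditions 1–4 for $(o,\varnothing)$. Hence no game fits $c$ when the formula is false, and (i) is proved.

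**Step 5: unknown preferences.** I add observations that reveal the two orders. Call the existing alternatives *old*. Immediately below each old alternative, in the same group, insert a new *buffer*. Let $Y$ be the set of old alternatives and buffers. In either order, any two consecutive elements of $Y$ are one old alternative and one buffer.

Add alternatives $t_1,t_2$, where $t_i$ is best for self $i$ and worst for the other self. For $i=1,2$ and all $y\rhd_i z$ consecutive in $Y$, add the observations

$$c(\{t_i,y\})=t_i,\qquad c(\{t_i,y,z\})=y. \tag{2}$$

Suppose the enlarged dataset is rationalizable by at most two selves, and apply Lemma 1 to (2). The pair $(t_i,y)$ is not an exit, and its only possible concession leads to $(t_i,z)$. So some self ranks $t_i$ above $y$ above $z$. If no self ranked $z$ above $t_i$, the pair $(t_i,z)$ would not be an exit and could only lead back to $(t_i,y)$. Hence the other self ranks $z$ above $t_i$.

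It follows that the self who ranks $t_i$ above the next consecutive pair, which starts with $z$, is the same as before. Thus one self orders $Y$ as $\rhd_1$ does, and one orders it as $\rhd_2$ does. These are different orders, so they account for both selves. The new alternatives belong to no menu $A_v$ or $B_v$, and Step 4 shows that the formula is true.

Conversely, let the formula be true, and let $G$ be the rationalizing game of Step 3. Put $\hat y=G$ if $y$ is old, and $\hat y=y$ if $y$ is a buffer. Each new menu contains at most one old alternative, and $G$ returns it if there is one. For $j=3-i$, let $E_i$ be the $\vee_j$-join, over all pairs $y,z$ consecutive in $Y$ under $\rhd_i$, of the games

$$(\hat y\vee_jt_i)\vee_i(\hat z\vee_jt_i).$$

At a new menu containing $t_i$, such a game yields $t_i$ unless both $\hat y$ and $\hat z$ have an outcome other than $\bot$. In the latter case the menu is a triple, and the game yields its observed pick. For each triple, this happens for at least one pair. Hence $E_i$ fits all the new observations containing $t_i$. It also fits the old observations, where it agrees with $G$.

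Finally, consider
$$(E_1\vee_2t_2)\vee_1E_2 .$$
It agrees with $G$ on the old menus, and with $E_2$ on the new menus containing $t_2$. On a new menu containing $t_1$, the outcome of $E_2$ lies in $Y$, so self 1 weakly prefers the outcome of $E_1$. This game therefore fits every observation, and it contains every alternative. This proves (ii). ∎

### Proof of Theorem 4

**Two selves.** Split $X$ into sets $M,K_1,\dots,K_5$, ranked from best to worst as follows:

$$\rhd_1:\ K_1,K_2,K_3,M,K_4,K_5;\qquad \rhd_2:\ K_5,M,K_2,K_4,K_3,K_1 .$$

Let the selves be opposite on $M$, and arbitrary within each $K_j$. Keep the observations whose pick lies in $M$ and whose menu meets every $K_j$. They are efficient for the two selves. By Theorem 1, it suffices to resolve each reversal $(A,B)$ among them.

Let $x=c(A)$ and $y=c(B)$. By symmetry, assume $x\rhd_1y$, so that $y\rhd_2x$. Choose $z$ in the symmetric difference of $A$ and $B$. In the table, $K_j$ stands for an element of $K_j\cap A$ in the first position and of $K_j\cap B$ in the second. Subscripts indicate the conceding self.

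| Location of $z$ | Concessions from $(x,y)$ |
|---|---|
| $A\setminus B$, in $K_1\cup K_2\cup K_3$ | $\to_2(z,y)$ |
| $A\setminus B$, in $M\cup K_4\cup K_5$ | $\to_2(K_2,y)\to_1(K_2,K_4)\to_2(K_2,K_1)\to_1(z,K_1)$ |
| $B\setminus A$, in $K_1\cup K_2\cup K_3$ | $\to_2(K_4,y)\to_1(K_5,y)\to_2(K_5,z)$ |
| $B\setminus A$, in $M$ | $\to_2(K_2,y)\to_1(K_2,K_4)\to_2(K_2,K_3)\to_1(K_2,z)$ |
| $B\setminus A$, in $K_4\cup K_5$ | $\to_2(K_1,y)\to_1(K_1,z)$ |

In each row, the self who did not make the last concession prefers $z$ to the other entry. So each row ends at an exit, and the kept observations are rationalizable.

Suppose all menus have at least $m$ elements, and let $\delta=(\ln m)/m$. The claimed bound is trivial if $5\delta>1$. Otherwise, place each alternative independently in each $K_j$ with probability $\delta$, and in $M$ with probability $1-5\delta$. An observation is discarded with probability at most

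$$5\delta+5(1-\delta)^m\le 5(1+\ln m)/m .$$

Some placement discards at most this share.

For a complete choice, let $k=\lceil\log_2n\rceil$. The claim is trivial if $5k>n$. Otherwise, divide the $5k$ least frequently picked alternatives into five sets $K_j$ of size $k$. They are picked from a share at most $5k/n$ of the menus. Each $K_j$ is missed by a share at most $2^{-k}\le1/n$. The bound follows.

**Three selves.** Split $X$ into four sets. Let $\rhd$ rank them in the order $K_1,K_2,K_3,K_4$, and let $\rhd'$ rank them in the order $K_3,K_1,K_4,K_2$. Use the panel $\{\rhd,-\rhd,\rhd'\}$, and keep the menus that meet all four sets.

From a reversal with $c(A)\rhd c(B)$, concessions by the opposite selves lead to $(K_1,K_4)$. Then

$$(K_1,K_4)\to_{\rhd'}(K_1,K_2)\to_{\rhd}(K_1,K_3)\to_{\rhd'}(K_4,K_3)\to_{-\rhd}(K_4,K_1).$$

Let $z\in B\setminus A$. If $z\in K_3\cup K_4$, the second entry can move to $z$ from $(K_1,K_2)$. Otherwise it can do so from $(K_4,K_3)$. Either way we reach an exit. For $z\in A\setminus B$, use the mirror image of this argument, starting from $(K_4,K_1)$. By Corollary 1, the kept observations are rationalizable. Placing the alternatives independently and uniformly in the four sets discards each observation with probability at most $4(3/4)^m$. ∎

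### Proof of Theorem 5

In a uniformly random complete choice, the picks from the $N=2^n-1$ menus are independent and uniform. By Hoeffding's (1963) inequality, a sum of at most $N$ independent indicators differs from its mean by at least $\eta N$ with probability at most $2e^{-2\eta^2N}$. All games below contain every alternative.

**Opposite selves.** Let $G$ be a $\{\rhd,-\rhd\}$-game and $U$ an upper set of $\rhd$. Suppose that $G(A)\in U$, that $B\setminus A\subseteq U$, and that $A\setminus B$ is disjoint from $U$. Pass from $A$ to $A\cup B$ and then to $B$, one element at a time. Betweenness keeps the outcome in $U$ throughout.

Thus the indicator of $G(A)\in U$ is monotone in the presence of the elements of $U$ and in the absence of the others. It extends to a monotone Boolean function of $n$ variables. There are at most $3^{\binom n{\lfloor n/2\rfloor}}=e^{o(2^n)}$ such functions (Hansel, 1966).

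Fix an integer $J>6/\varepsilon$, and divide each order $\rhd$ in a prescribed way into $J$ consecutive blocks of size at most $\lceil n/J\rceil$. Let $\varphi(A)$ be the block containing $G(A)$. The map $\varphi$ is determined by $\rhd$ and $J-1$ indicators as above, so only $e^{o(2^n)}$ maps can arise.

All but a vanishing share of menus have at least $n/3$ elements. Hence, for a fixed $\varphi$, the expected share of menus with $c(A)\in\varphi(A)$ is at most $3/J+o(1)$. This share exceeds $\varepsilon$ with probability $e^{-\Omega(2^n)}$. By a union bound, $irr_{\rm opp}(c)\ge1-\varepsilon$ with probability tending to one.

**Two selves.** Fix two orders, possibly equal, and a game $G$. Group the menus with at least two elements by the pair $(p,q)$, where $p$ is the $\rhd_2$-worst and $q$ the $\rhd_1$-worst element.

If $p=q$, then $G$ never yields $p$ in that group, since every other available outcome beats it at every join. If $p\ne q$, then for any two menus of the group the pair $(p,q)$ is not an exit and admits no concession. By Lemma 1, $G$ cannot yield both $p$ and $q$ within the group.

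There is therefore a map $f$, with $f(A)\in A$, such that $G(A)\neq f(A)$ whenever $|A|\ge2$. It is specified by the two orders and one binary decision per group, so there are at most $(n!)^22^{n^2}$ such maps.

For a fixed $f$, the number of these menus with $c(A)=f(A)$ has mean

$$\sum_{|A|\ge2}\frac1{|A|}\ge(2-o(1))\frac Nn,$$

by Jensen's inequality. It falls below $N/n$ with probability $e^{-\Omega(2^n/n^2)}$. The game $G$ fails on all these menus, so a union bound gives $irr_2(c)\ge1/n$ with probability tending to one. ∎
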